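\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{parskip}
\usepackage{geometry}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\spn}{span}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill\rule{0.5em}{0.5em}}

\title{\Large Causal Interpretation of Dynamic Panel IV Estimands\\ via First-Order Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\citet{mtt} characterize when a first-differenced instrumental-variable (IV) estimand is free of trend contamination, and when it is a convex average of treatment effects, uniformly over assignment rules.
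This note gives a shorter proof of the complete characterization under the same assumptions.
The original proof of necessity separates four cases and builds a counterexample for each.
Here every necessary condition follows from a first-order condition on one quadratic function of the assignment rule, the numerator of the estimand.
The argument has no case distinctions, and the rank condition never has to be verified for a perturbed rule.
\end{abstract}

\section{Introduction}

The estimators of \citet{andersonhsiao82} and \citet{arellanobond91} were designed for dynamic panel models with constant coefficients.
When treatment effects vary across units and depend on past treatments, one has to ask what the coefficient on current treatment measures.

\citet{mtt}, henceforth MTT, answer this question for a three-period panel under sequential exchangeability.
Their main result has two parts, stated as their Propositions 2 and 3.
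First, three restrictions on heterogeneity are necessary and sufficient for the IV estimand to be a normalized combination of current effects, and also for it to be non-negative whenever the effect is a positive constant.
Second, given these, a fourth restriction is necessary and sufficient for a convex representation with squared weights, and also for the estimand to be bounded across assignment rules.

Most of the work in their proof, which is the only one I know of, goes into necessity.
It distinguishes four ways in which the restrictions can fail.
For each it designs an assignment rule, computes the implied weights and coefficient, and checks the IV rank condition.

This note proves both parts by one argument.
The estimand is a ratio whose numerator is quadratic in the period-2 assignment rule.
Each causal property gives an equality or inequality for that numerator which remains true, trivially, when the first stage vanishes.
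The rule can therefore be perturbed in any bounded direction without regard to rank, and the term linear in the perturbation must be zero.
The first three restrictions can be read directly from that term.
For the fourth, the first-order condition says that the first-stage projection commutes with multiplication by the conditional mean effect.
This one identity replaces the two hardest cases in MTT, and the same commutation proves sufficiency.

Several ingredients come from MTT: the Frisch--Waugh--Lovell formula, the substance of the sufficiency arguments, and the devices of re-randomizing treatment, taking a large constant effect, weakening the first stage, and centering an indicator of the initial outcome.
Their counterexamples are particular perturbations of a fair coin.
What is new is the observation that no particular perturbation has to be found, together with the commutation identity.
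All ingredients are proved below, so no result of MTT is assumed.

The note also relates to other characterizations that hold uniformly over a class of models.
The sign requirement is a version of weak causality in \citet{blandhol}.
\citet{chen} lets potential outcomes vary and derives restrictions on assignment.
\citet{ghanem} let selection vary and derive restrictions on outcomes, using a rule based on the sign of a conditional mean, as do three of the four rules in MTT.
The passage from an invariant subspace to a commuting projection is standard for symmetric operators, and is familiar from the comparison of least squares and Gauss--Markov estimators \citep{kruskal}.

Section \ref{sec:framework} sets out the model.
Section \ref{sec:results} states the characterization and explains the argument.
Section \ref{sec:conclusion} concludes, and Appendix \ref{apx:proofs} contains the proofs.

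\section{Potential Outcomes and the IV Estimand} \label{sec:framework}

The setting is that of MTT, Section 3.1.
A unit has an initial outcome $Y_0$, binary treatments $D_1,D_2$, and potential outcomes $Y_1(d_1)$ and $Y_2(d_1,d_2)$.
Its observed outcomes are $Y_1=Y_1(D_1)$ and $Y_2=Y_2(D_1,D_2)$, and $\Delta$ denotes a first difference.
Write
\[
    H\equiv(Y_0,D_1),\qquad H_+\equiv(Y_0,D_1,Y_1)
\]
for the history before and after $Y_1$ is realized.
Relations between random variables hold almost surely, and $W\neq0$ for a random variable $W$ means $\E(W^2)>0$.

\begin{assumption}[Moments] \label{assn:moments}
$Y_0$ and all potential outcomes are square integrable.
\end{assumption}

The next condition, based on \citet{robins}, has a full and a mean version.

\begin{assumption}[Sequential Exchangeability] \label{assn:se}
For every $(d_1,d_2)\in\{0,1\}^2$:
\begin{enumerate}[a.]
    \item (Full.) $(Y_1(d_1),Y_2(d_1,d_2))$ is independent of $D_1$ given $Y_0$; and on $\{D_1=d_1\}$, $Y_2(d_1,d_2)$ is independent of $D_2$ given $H_+$.
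    \item (Mean.) The same holds with ``mean independent'' in place of ``independent.''
\end{enumerate}
\end{assumption}

The regressors and instruments are the row vectors $X\equiv(\Delta D_2,\Delta Y_1,1)$ and $Z\equiv\E(X\mid H)$.

\begin{assumption}[IV Rank] \label{assn:rank}
The matrix $\E(Z'Z)$, which equals $\E(Z'X)$, is invertible.
\end{assumption}

The IV estimand $\widetilde\beta$ is the first entry of the solution to
\begin{equation} \label{eq:moments}
    \E\big[Z'(\Delta Y_2-\widetilde\beta\,\Delta D_2-\widetilde\gamma\,\Delta Y_1-\widetilde\theta\,)\big]=0 .
\end{equation}
Let $m\equiv\E(\Delta Y_1\mid H)$, and let $W$ be the residual from the linear projection of $\E(\Delta D_2\mid H)$ on $(1,m)$.
Trends and treatment effects are
\begin{align*}
    \delta_1&\equiv Y_1(0)-Y_0, & \delta_2(d)&\equiv Y_2(d,0)-Y_1(d),\\
    \tau_1&\equiv Y_1(1)-Y_1(0), & \tau_2(d)&\equiv Y_2(d,1)-Y_2(d,0).
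\end{align*}
With $\delta\equiv\delta_2(D_1)$ and $\tau\equiv\tau_2(D_1)$, the observed changes are $\Delta Y_1=\delta_1+D_1\tau_1$ and $\Delta Y_2=\delta+D_2\tau$.

\begin{assumption}[Limited Heterogeneity] \label{assn:lh}
For $d=0,1$, each of the following conditional means is constant:
\[
    \text{(a) } \E[\delta_1\mid Y_0],\quad
    \text{(b) } \E[\tau_1\mid Y_0],\quad
    \text{(c) } \E[\delta_2(d)\mid Y_0],\quad
    \text{(d) } \E[\tau_2(d)\mid Y_0,Y_1(d)].
\]
\end{assumption}

The class $\mathcal F$ consists of the joint distributions of $Y_0$, treatments and potential outcomes that satisfy Assumptions \ref{assn:moments}, \ref{assn:se}b and \ref{assn:rank} and have overlap, meaning $0<P(D_1=1\mid Y_0)<1$.
Members of $\mathcal F^*\subset\mathcal F$ satisfy in addition Assumptions \ref{assn:se}a and \ref{assn:lh}(a)--(c).
Put $V\equiv(Y_0,D_1,Y_1(\cdot),Y_2(\cdot,0))$ and $V_+\equiv(V,Y_2(\cdot,1))$, and write $F_V$ and $F_{V_+}$ for their distributions under $F$.

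\section{Causal Interpretation via First-Order Conditions} \label{sec:results}

\subsection{The Characterization}

The two propositions below are Propositions 2 and 3 of MTT.

\begin{proposition}[Trend Contamination] \label{prop:trend}
Let $G$ be the distribution of $V$ under some member of $\mathcal F$. These statements are equivalent:
\begin{enumerate}
    \item Assumption \ref{assn:lh}(a)--(c) holds under $G$.
    \item For all $F\in\mathcal F$ with $F_V=G$,
    \[
        \widetilde\beta=\frac{\E(WD_2\,\tau)}{\E(W^2)}
        \qquad\text{and}\qquad
        \frac{\E(WD_2)}{\E(W^2)}=1 .
    \]
    \item $\widetilde\beta\geq0$ for all $F\in\mathcal F$ with $F_V=G$ under which $\tau_2(0)=\tau_2(1)$ is a strictly positive constant.
\end{enumerate}
\end{proposition}

\begin{proposition}[Convex Representation] \label{prop:convex}
Let $G$ be the distribution of $V_+$ under some member of $\mathcal F^*$. These statements are equivalent:
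\begin{enumerate}
    \item Assumption \ref{assn:lh}(d) holds under $G$.
    \item $\widetilde\beta=\E(W^2\tau)/\E(W^2)$ for all $F\in\mathcal F^*$ with $F_{V_+}=G$.
    \item For some $c_G<\infty$, $|\widetilde\beta|\leq c_G$ for all $F\in\mathcal F^*$ with $F_{V_+}=G$.
\end{enumerate}
\end{proposition}

\subsection{The Numerator as a Function of the Assignment Rule}

Write $\ip{U_1}{U_2}\equiv\E(U_1U_2)$ and $\|U\|^2\equiv\E(U^2)$.
Let $\Pi$ be the linear projection on $(1,m)$, and define
\[
    QU\equiv\E(U\mid H)-\Pi U .
\]
Then $W=Q\Delta D_2$.
The operator $Q$ is the orthogonal projection on the functions of $H$ that are orthogonal to $1$ and $m$, so
\begin{equation} \label{eq:Q}
    \ip{QU_1}{U_2}=\ip{U_1}{QU_2},\qquad Q^2=Q,\qquad Q1=Q\Delta Y_1=0 .
\end{equation}

Let $\mu\equiv\E(\tau\mid H_+)$, and let $\mathcal B$ be the space of bounded measurable functions of $H_+$.
A \emph{rule} is an element $p\in\mathcal B$ with values in $[0,1]$.
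To \emph{reassign by} $p$ is to keep $V_+$ and replace $D_2$ by $\ind\{\eta\leq p\}$, where $\eta$ is uniform on $(0,1)$ and independent of $V_+$.
For every rule define
\begin{equation} \label{eq:N}
    W_p\equiv Q(p-D_1),\qquad N(p)\equiv\ip{W_p}{\delta+p\mu}.
\end{equation}
Both depend on $F$ only through $F_{V_+}$.

\begin{lemma} \label{lem:numerator}
Let $F\in\mathcal F$.
\begin{enumerate}[(i)]
    \item For $p=\E(D_2\mid H_+)$, we have $W=W_p\neq0$ and $\widetilde\beta\,\|W\|^2=\ip{W}{\delta+D_2\tau}=N(p)$.
    \item Reassignment by any rule $p$ with $W_p\neq0$ gives a member of $\mathcal F$, and of $\mathcal F^*$ if $F\in\mathcal F^*$.
\end{enumerate}
\end{lemma}

The second lemma expresses limited heterogeneity in the same notation.

\begin{lemma} \label{lem:dictionary}
Let $F\in\mathcal F$. Assumption \ref{assn:lh}(a)--(c) holds if and only if $QD_1=Q\delta=0$, and in that case
\begin{equation} \label{eq:Qsimple}
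    QU=\E(U\mid H)-\E(U\mid D_1).
\end{equation}
If $F\in\mathcal F^*$, then Assumption \ref{assn:lh}(d) holds if and only if $\mu$ is a function of $D_1$.
\end{lemma}

The rules left out of Lemma \ref{lem:numerator}(ii) have $W_p=0$ and hence $N(p)=0$.
Thus a sign restriction, a bound, or a squared-weight representation for $\widetilde\beta$, once multiplied by $\|W_p\|^2$, holds for \emph{every} rule.
Necessity then rests on the first-order condition
\begin{equation} \label{eq:foc}
    as+bs^2\geq0\ \text{ for all $s$ near $0$}\quad\Longrightarrow\quad a=0 ,
\end{equation}
applied along lines of rules $p_0+sf$ with $f\in\mathcal B$ arbitrary.
In Proposition \ref{prop:trend} it gives $QD_1=Q\delta=0$.
In Proposition \ref{prop:convex} it shows that an interior rule with no first stage has no reduced form, which leads to $Q(\mu f)=\mu\,Qf$.

\begin{remark}
The proofs of necessity need only rules within an arbitrarily small distance of $1/2$, so imposing strict overlap in period 2 would change neither proposition.
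They also use only the lower bound in statement 3 of Proposition \ref{prop:convex}.
After a change of sign in \eqref{eq:foc}, the upper bound would serve equally well.
This recovers the finding of MTT that $\widetilde\beta$ is unbounded in both directions when (d) fails.
\end{remark}

\section{Conclusion} \label{sec:conclusion}

The limited heterogeneity conditions of MTT have a common source: they follow from first-order conditions on the numerator of the IV estimand.
Working with the numerator, which is defined even when the estimand is not, removes the case analysis and the rank checks from the proof.
Whether the same approach gives a useful characterization for estimands that pool longer panels is left for future work.

\appendix
\numberwithin{equation}{section}
\renewcommand{\theequation}{\thesection\arabic{equation}}

\section{Proofs in Section \ref{sec:results}} \label{apx:proofs}

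The proofs use \eqref{eq:Q} freely, as well as the fact that an integrable function of $H_+$ orthogonal to all of $\mathcal B$ is zero.

\bigskip

\begin{proof}[Proof of Lemma \ref{lem:numerator}]
Assumption \ref{assn:rank} says that the entries of $Z$ are linearly independent, that is, $m$ is non-constant and $W\neq0$.

(i) By iterated expectations, $W=W_p$.
As a linear combination of the entries of $Z$, $W$ is orthogonal to the residual in \eqref{eq:moments}.
It is also orthogonal to $1$ and $\Delta Y_1$, and $\ip{W}{\Delta D_2}=\|W\|^2$.
Hence $\widetilde\beta\,\|W\|^2=\ip{W}{\Delta Y_2}=\ip{W}{\delta+D_2\tau}$.
This equals $N(p)$ because Assumption \ref{assn:se}b gives $\E(D_2\tau\mid H_+)=p\mu$.

(ii) After reassignment, $D_2$ is independent of $V_+$ given $H_+$, so the period-2 part of Assumption \ref{assn:se} holds in both versions.
Also $\E(D_2\mid H_+)=p$, so $W=W_p\neq0$.
Every other requirement for membership in $\mathcal F$ or $\mathcal F^*$ concerns only the distribution of $V_+$.
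\end{proof}

\bigskip

\begin{proof}[Proof of Lemma \ref{lem:dictionary}]
On $\{D_1=d\}$, the period-1 part of Assumption \ref{assn:se} gives
\[
    m=\E[\delta_1+d\tau_1\mid Y_0],\qquad
    \E(\delta\mid H)=\E[\delta_2(d)\mid Y_0],\qquad
    \mu=\E[\tau_2(d)\mid Y_0,Y_1(d)].
\]
The first two identities use the mean version.
The third uses the full version, which makes each $Y_2(d,d_2)$ independent of $D_1$ given $(Y_0,Y_1(d))$, and also gives $P(D_1=d\mid Y_0,Y_1(d))=P(D_1=d\mid Y_0)$.
By overlap, each right-hand side is therefore constant on $\{D_1=d\}$ if and only if it is constant.
So (a)--(b), (c) and (d) say respectively that $m$, $\E(\delta\mid H)$ and $\mu$ are functions of $D_1$.

Both $m$ and the binary variable $D_1$ are non-constant.
Thus $m$ is a function of $D_1$ if and only if $\spn(1,m)=\spn(1,D_1)$, which holds if and only if $QD_1=0$.
In that case $\Pi=\E(\,\cdot\mid D_1)$.
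This proves \eqref{eq:Qsimple} and turns (c) into $Q\delta=0$.
\end{proof}

\bigskip

\begin{proof}[Proof of Proposition \ref{prop:trend}]
$(\mathbf{1\implies2})$.
By Lemma \ref{lem:dictionary}, $W=QD_2$ and $\ip{W}{\delta}=0$.
Hence $\ip{W}{D_2}=\|W\|^2$, and Lemma \ref{lem:numerator}(i) gives $\widetilde\beta\,\|W\|^2=\ip{W}{D_2\tau}$.

$(\mathbf{2\implies3})$.
If $\tau$ equals a constant $c$, statement 2 gives $\widetilde\beta=c$.

$(\mathbf{3\implies1})$.
Take $F\in\mathcal F$ with $F_V=G$, and for $c>0$ replace each $Y_2(d,1)$ by $Y_2(d,0)+c$.
This preserves Assumptions \ref{assn:moments} and \ref{assn:se}b and leaves $V$, $X$ and $Z$ unchanged.
The distribution thus stays in $\mathcal F$, now with $\mu=c$.
By statement 3 and Lemma \ref{lem:numerator}, $N(p)\geq0$ for every rule, trivially so if $W_p=0$.
For $f\in\mathcal B$, all $c>0$, and all $s$ with $|s|\sup|f|\leq\frac12$, it follows that
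\begin{equation} \label{eq:line1}
    0\leq N(\tfrac12+sf)=\ip{Q(sf-D_1)}{\delta+csf}.
\end{equation}
Dividing by $c$ and letting $c\to\infty$ gives $-s\ip{QD_1}{f}+s^2\|Qf\|^2\geq0$.
Since $f$ is arbitrary, \eqref{eq:foc} yields $QD_1=0$.
Now \eqref{eq:line1} reads $s\ip{Q\delta}{f}+cs^2\|Qf\|^2\geq0$, so likewise $Q\delta=0$.
Statement 1 follows from Lemma \ref{lem:dictionary}.
\end{proof}

\bigskip

\begin{proof}[Proof of Proposition \ref{prop:convex}]
By Lemma \ref{lem:dictionary}, $Q$ has the form \eqref{eq:Qsimple}, so it maps $\mathcal B$ into $\mathcal B$, and \eqref{eq:N} becomes
\[
    W_p=Qp,\qquad N(p)=\ip{Qp}{p\mu}.
\]

$(\mathbf{1\implies2}\textbf{ and }\mathbf{3})$.
By Lemma \ref{lem:dictionary}, $\mu$ is a function of $D_1$, so \eqref{eq:Qsimple} gives $Q(p\mu)=\mu\,Qp$.
Hence $N(p)=\E(W_p^2\mu)=\E(W_p^2\tau)$.
By Lemma \ref{lem:numerator}(i), this proves statement 2, and statement 3 with $c_G$ the larger of the two values of $|\mu|$.

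$(\mathbf{2}\textbf{ or }\mathbf{3\implies1})$.
Fix $f,g\in\mathcal B$ and put $p_0\equiv\frac12+t(g-Qg)$, so that $Qp_0=0$.
For all $s$ and $t$ near zero, $p=p_0+sf$ is a rule with $W_p=sQf$ and
\[
    N(p)=s\ip{Qf}{p_0\mu}+s^2\ip{Qf}{f\mu}.
\]
By Lemma \ref{lem:numerator}, statement 2 gives $N(p)=s^2\,\E[(Qf)^2\tau]$ and statement 3 gives $N(p)\geq-c_G\,s^2\|Qf\|^2$, both trivially if $W_p=0$.
From either, \eqref{eq:foc} yields $\ip{Qf}{p_0\mu}=0$.
This holds for all small $t$, so the coefficient on $t$ vanishes:
\[
    \E(\mu\,g\,Qf)=\E(\mu\,Qg\,Qf).
\]
The right-hand side is symmetric in $f$ and $g$, and hence so is the left.
That is, $\ip{\mu\,Qf}{g}=\ip{\mu f}{Qg}=\ip{Q(\mu f)}{g}$.
As $g$ is arbitrary,
\begin{equation} \label{eq:commute}
    \mu\,Qf=Q(\mu f)\qquad\text{for all }f\in\mathcal B .
\end{equation}

The variable $Y_0$ is non-constant, since otherwise \eqref{eq:Qsimple} would give $Q=0$ and contradict $W\neq0$.
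Choose an event $A$ determined by $Y_0$ with $0<P(A)<1$.
Overlap gives $0<P(A\mid D_1)<1$, so $Q\ind_A=\ind_A-P(A\mid D_1)$ never vanishes.
By \eqref{eq:commute}, $\mu=Q(\mu\ind_A)/Q\ind_A$ is a function of $H$.
Taking $f=1$ in \eqref{eq:commute} then gives $0=Q\mu=\mu-\E(\mu\mid D_1)$.
Statement 1 follows from Lemma \ref{lem:dictionary}.
\end{proof}

\end{document}
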